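\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\large\bfseries\centering}{\thesection.}{0.5em}{}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eif}{\phi_{\mathrm{obs}}}

\title{A Short Proof of Semiparametric Efficiency for Marginal Win Odds
with Censored Time-to-Event Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal win probability and win odds summarize a treatment effect on a
prioritized outcome. \citet{Li2026} obtained their efficient influence function
for right-censored scalar and semi-competing risk outcomes. The setting is a
nonparametric event model with no unmeasured confounding, a censoring hazard that
depends only on the observed past, and probabilities of treatment and of complete
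follow-up bounded away from zero. We give an elementary proof of this theorem.
After verifying the familiar double robustness of the candidate function, we
need only two observations. Exchanging the treatment and censoring mechanisms of
two distributions bounds the von Mises remainder by a multiple of their squared
Hellinger distance, so the candidate is a gradient. Cancelling the censoring of
selected subjects shows that it is also a score, so it is efficient. The proof
uses no martingale theory, no description of the tangent space, and no derivative
of a nuisance function, and it dispenses with the martingale representation
assumption. We also prove efficiency of the cross-fitted one-step estimator under
Li's boundedness, consistency and product-rate conditions.
\end{abstract}

\section{Introduction}

When the components of a clinical endpoint can be ranked by importance, two
treatments can be compared by asking how often a patient on one fares better than
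a patient on the other \citep{Buyse2010,Pocock2012}. Counting ties as half a win
leads to the win probability and the win odds \citep{Brunner2021}. With
time-to-event components, censoring hides some of these comparisons, and it is
natural to ask how precisely the win probability can still be estimated.

\citet{Mao2018} answered this question for fully observed outcomes, and
\citet{Martinussen2025} treated the net benefit for one censored event time. For
prioritized outcomes, \citet{Huang2026} studied win ratio regression on a time
grid, and \citet{FangLi2026} constructed locally efficient win statistics when
censoring depends on baseline covariates. \citet{Li2026} allowed censoring to
depend on the evolving event history. Theorem~1 of that paper gives the efficient
influence function of the marginal win probability, and Theorem~2 shows that a
cross-fitted one-step estimator attains the resulting bound.

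There are two established routes to such results. The first is the projection
method of \citet{RobinsRotnitzky1992}; see also \citet{vanderLaanRobins2003} and
\citet{Tsiatis2006}. One describes all influence functions, represents the
censoring scores as martingale integrals, and projects an inverse-weighted
influence function by computing predictable covariations. The hypotheses and
commentary of \citet{Li2026}, which include a martingale representation
assumption, follow this route. (We have not seen the supplement containing that
paper's proofs.) The second route starts from a candidate function and shows that
its bias is a product of nuisance errors \citep{Kennedy2022,Baer2023}. Two tasks
then remain. The product must be shown to be negligible along every smooth
submodel. The general criterion of \citet{Chen2026}, which builds on
\citet{LuedtkeChung2024}, obtains the required differentiability from smoothness
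of the nuisance functions along a dense class of submodels and a Hellinger
Lipschitz condition. The candidate must also be placed in the tangent space,
usually through the theorem that coarsening at random leaves that space saturated
\citep{Gill1997}.

In this article, we show that both tasks follow from double robustness in a few
lines each, without returning to the formula for the candidate. The first is
settled by the identity
\[
(\rho\gamma)^2+(\rho'\gamma')^2-(\rho'\gamma)^2-(\rho\gamma')^2
=(\rho\gamma-\rho'\gamma')^2-(\rho'\gamma-\rho\gamma')^2,
\]
applied to the square roots of the two factors of the likelihood
(Lemma~\ref{lem:exchange}). The second is settled by noting that censoring remains
at random if we cancel it on any set of observed records (Lemma~\ref{lem:score}).
This produces a single submodel whose score is exactly the candidate, so nothing
has to be projected or approximated.

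The influence function and the estimator are those of \citet{Li2026}. The bias
identity behind double robustness (Lemma~\ref{lem:bias}) is well known; versions
appear in \citet{vanderLaanRobins2003}, \citet{Rytgaard2022} and
\citet[equations (6)--(7)]{FangLi2026}. The links between double robustness,
factorized likelihoods and orthogonality to nuisance scores are developed by
\citet{Robins2000}, \citet{Molina2017} and \citet{Ying2024}. Writing an efficient
influence function as the conditional mean of a full-data score is also classical
\citep{Robins1994}, and \citet{WuCui2026} recently used it in another censored
problem. Our contribution is the exchange inequality and the cancellation
argument, which we have not found in earlier work. Apart from basic probability,
we quote only the general theorems that interpret an efficient influence function
as a variance bound.

Section~2 defines the estimand. Sections~3 and~4 state the results on the
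influence function and the estimator, and Section~5 discusses the role of the
assumptions. Complete proofs are in the Supplementary Material that follows
Section~5.

\section{Setup and Marginal Win Odds}

Let $X$ be baseline covariates, $A\in\{0,1\}$ the treatment, and $N$ the uncensored
event path on $[0,\tau]$, where $\tau<\infty$. The path determines a restricted
outcome $Y$ and a revelation time $K\le\tau$, after which $N$ is constant. For a
scalar event time $T$,
\[
N(t)=I(T\le t),\qquad Y=K=T\wedge\tau .
\]
For a terminal event time $T_1$ and a nonterminal event time $T_2$,
\[
N(t)=\{I(T_1\le t),\,I(T_2\le t,\,T_2<T_1)\},\qquad
K=T_1\wedge\tau,\qquad Y=(K,\,T_2\wedge K).
\]
We treat the two cases together. Write $Z=(X,N)$, and let
$H_u=(X,\{N(s):s<u\})$ be the history before time $u$. For a measure $F$, $Ff$
means $\int f\,dF$. All functions are taken to be measurable.

Let $F_a$ be the distribution of the potential outcome $Y(a)$, and let $h$ be a
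comparison function with values in $[0,1]$. The usual choice scores a win, a tie
and a loss as $1$, $1/2$ and $0$. The marginal win probability is
\[
\psi=\iint h(y_1,y_0)\,dF_1(y_1)\,dF_0(y_0),
\]
and for $\psi<1$ the win odds is $\theta=\psi/(1-\psi)$.

\section{Identification and Efficient Influence Function}

\subsection{Observed Data and Assumptions}

Let $C$ be the censoring time, $R=I(C\ge K)$ and $S=K\wedge C$. We use the
following assumptions of \citet{Li2026}.
\begin{enumerate}
\item[(A1)] $Y=Y(A)$ and $\{Y(1),Y(0)\}\perp A\mid X$.
\item[(A2)] Given $Z$ and $A=a$, censoring before $K$ has a hazard
$\lambda_a(u)=\lambda_a(u,H_u)$ that depends only on the past:
\[
\Pr(C\ge u\mid Z,A=a)=G_a(u)=\exp\Big\{-\int_0^u\lambda_a(s)\,ds\Big\},
\qquad 0\le u\le K.
\]
\item[(A3)] For some $\epsilon>0$ and both $a$,
$p_a(X)=\Pr(A=a\mid X)\ge\epsilon$ and $G_a(K)\ge\epsilon$.
\end{enumerate}
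We take (A3) to hold everywhere. If it holds almost surely, we can clip $p_a$ and
set $\lambda_a$ to zero once its integral exceeds $\log(1/\epsilon)$, without
changing the distribution of the data.

By (A2), $C$ has conditional density $G_a\lambda_a$ on $[0,K)$, so censoring before
$K$ almost surely avoids the event times. The observation is therefore a complete
record $O=(A,Z)$ if $R=1$, and a censored record $O=(A,C,H_C)$ if $R=0$.

The distribution of $O$ has two ingredients. The \emph{event law} $Q$ consists of
the distribution $P_X$ of $X$ and the distributions $Q_a(\cdot\mid X)$ of $N$ given
$X$ and $A=a$. A \emph{mechanism} $g$ is any choice of $(p_a,\lambda_a)_{a=0,1}$ as
in (A2) and (A3), with its own $\epsilon$. Let $E_a$ denote expectation when
$X\sim P_X$ and $N\sim Q_a(\cdot\mid X)$. Any event law can be paired with any
mechanism, and the resulting distribution $P_{Q,g}$ of $O$ is given by
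\begin{equation}\label{eq:law}
P_{Q,g}k=\sum_{a=0}^1E_a\Big\{p_aG_a(K)\,k(a,Z)
+\int_0^Kp_aG_a(u)\lambda_a(u)\,k(a,u,H_u)\,du\Big\}.
\end{equation}
By (A1) and (A3), $F_af=E_af(Y)$, so $\psi=\psi(Q)$ depends only on the event law.

\subsection{Nuisance Functions}

Put $h_1(y)=\int h(y,y_0)\,dF_0(y_0)$ and $h_0(y)=\int h(y_1,y)\,dF_1(y_1)$, so that
$F_1h_1=F_0h_0=\psi$. Define
\begin{equation}\label{eq:nuis}
\mu_a(X)=E_a\{h_a(Y)\mid X\},\qquad \zeta_a=h_a(Y)-\mu_a(X),\qquad
q_a(u)=E_a(\zeta_a\mid K\ge u,H_u).
\end{equation}
A jointly measurable version of $q_a(u)=q_a(u,H_u)$ is the conditional mean of
$\zeta_a$ given $(u,H_u)$ under the finite measure
$\nu_a b=E_a\int_0^Kb(u,Z)\,du$. We choose versions with $0\le\mu_a\le1$ and
$|q_a|\le1$ everywhere. By the definition of a conditional mean,
\begin{equation}\label{eq:orth}
E_a\{b(X)\zeta_a\}=0,\qquad E_a\int_0^Kb(u,H_u)\{q_a(u)-\zeta_a\}\,du=0,
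\end{equation}
for all $b$ that are integrable under $P_X$ and $\nu_a$, respectively.

With $M_a^C(t)=I(C\le t,\,C<K)-\int_0^{t\wedge S}\lambda_a\,du$, the contribution of
arm $a$ is
\begin{equation}\label{eq:phia}
\phi_a=\frac{R\zeta_a}{G_a(K)}+\int_0^S\frac{q_a}{G_a}\,dM_a^C
=\frac{R\zeta_a+(1-R)q_a(C)}{G_a(S)}-\int_0^S\frac{q_a\lambda_a}{G_a}\,du .
\end{equation}
We use only the last expression, which involves an ordinary integral.

\subsection{Observed-Data Efficient Influence Function}

The model is $\mathcal P=\{P_{Q',g'}:Q'\in\mathcal Q,\ g'\in\mathcal G\}$, and the
truth is $P=P_{Q,g}$ with $Q\in\mathcal Q$ and $g\in\mathcal G$. The set
$\mathcal G$ of mechanisms is arbitrary; in particular, the treatment
probabilities may be known or unknown. We call $\mathcal Q$ \emph{nonparametric}
if it is closed under reweighting $P_X$ and the $Q_a(\cdot\mid X)$ by probability
densities bounded away from zero and infinity. The set of all event laws has this
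property. So does the model of \citet{Li2026}, with unrestricted transition
intensities. Indeed, intensities exist when each successive event time has a
conditional density on $[0,\tau]$ given the past, and reweighting preserves
absolute continuity.

We recall the standard definitions \citep[Section~25.3]{vanderVaart1998}. A path
$P_t$ in $\mathcal P$ has \emph{score} $s$ if
$t^{-1}(\sqrt{dP_t}-\sqrt{dP})\to\frac12s\sqrt{dP}$ in $L_2$ as $t\to0$. A mean-zero
$\phi\in L_2(P)$ is a \emph{gradient} if $\psi$ has derivative $P(\phi s)$ at $t=0$
along every such path. The \emph{efficient influence function} is the unique
gradient in the closed linear span of the scores. By the convolution theorem,
its second moment is a lower bound for the asymptotic variance of any regular
estimator \citep[Theorem~25.20]{vanderVaart1998}. An estimator that is
asymptotically linear with this influence function is regular and attains the
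bound \citep[Lemma~25.23]{vanderVaart1998}. We write
$D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

\begin{thm}\label{thm:eif}
Suppose that \textup{(A1)--(A3)} hold and $\mathcal Q$ is nonparametric. Then
\begin{equation}\label{eq:eif}
\eif=\mu_1(X)+\mu_0(X)-2\psi+\frac{A}{p_1(X)}\phi_1+\frac{1-A}{p_0(X)}\phi_0
\end{equation}
is the efficient influence function of $\psi$ at $P$ in $\mathcal P$, and the
efficiency bound is $P\eif^2$. Moreover, $\eif$ is bounded and has the following
properties.
\begin{enumerate}
\item[\textup{(i)}] There is a constant $c$, depending only on the $\epsilon$ of
$g$, such that for every $P'=P_{Q',g'}$,
\[
|\psi(Q')-\psi(Q)-(P'-P)\eif|\le c\,D^2(P,P').
\]
\item[\textup{(ii)}] For all small $|t|$, the distribution with density $1+t\eif$
relative to $P$ equals $P_{Q_t,g}$ for some $Q_t\in\mathcal Q$.
\end{enumerate}
\end{thm}

The first assertion is Theorem~1 of \citet{Li2026}, without the hypotheses of
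martingale representation and square integrability. It is deduced from (i) and
(ii) in Section~S.2. Taking $P'=P$ in (i) also shows that $\psi$ is identified.
When $\psi<1$, the chain rule gives $\eif/(1-\psi)^2$ as the efficient influence
function of the win odds.

\section{Estimation and Asymptotic Properties}

\subsection{Cross-Fitted One-Step Estimator}

Split $n$ observations into $V$ folds of sizes $n_v$, and let $\mathbb P_v$ be the
empirical distribution of fold $v$. Using only the other folds, fit a mechanism
$(\widehat p_a,\widehat\lambda_a)_{a=0,1}$, regressions $\widehat\mu_a(X)$ and
$\widehat q_a(u,H_u)$, and probability distributions $\widehat F_a$. We suppress
their dependence on $v$. \citet{Li2026} takes $\widehat F_a$ to be a normalized
inverse-weighted empirical distribution, but any choice is allowed here.

Compute $\widehat G_a$ from $\widehat\lambda_a$, and compute $\widehat h_1$,
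$\widehat h_0$ and $\widehat\psi_v$ from $(\widehat F_1,\widehat F_0)$, by the
formulas for their population counterparts. Set
$\widehat\zeta_a=\widehat h_a(Y)-\widehat\mu_a(X)$. Inserting these quantities into
\eqref{eq:phia} and \eqref{eq:eif} gives $\widehat\phi_{\mathrm{obs},v}$, and the
estimator is
\[
\widehat\psi_{\mathrm{os}}
=\sum_{v=1}^V\frac{n_v}{n}
\big(\widehat\psi_v+\mathbb P_v\widehat\phi_{\mathrm{obs},v}\big).
\]

\subsection{Asymptotic Normality and Efficiency}

The following conditions are required for each fold and each arm.
\begin{enumerate}
\item[(C1)] The observations are i.i.d.\ and independent of the partition, $V$ is
fixed, and $n_v/n$ has a limit in $(0,1)$. The hazard $\lambda_a$ is bounded, and
$\sigma^2=P\eif^2>0$. Uniformly in $n$ and the data, $\widehat\mu_a$ and
$\widehat q_a$ are bounded, and $\widehat p_a$ and $\widehat G_a(K)$ are bounded away
from zero.
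\item[(C2)] The following errors are $o_p(1)$:
\begin{gather*}
e_p=\|\widehat p_a-p_a\|_{L_2(P_X)},\qquad
e_\mu=\|\widehat\mu_a-\mu_a\|_{L_2(P_X)},\qquad
e_h=\|\widehat h_a-h_a\|_{L_2(F_a)},\\
e_q=\|\widehat q_a-q_a\|_{L_2(\nu_a)},\qquad
e_\lambda=\|\widehat\lambda_a-\lambda_a\|_{L_2(\nu_a)}.
\end{gather*}
\item[(C3)] $r_v=\iint h\,d(\widehat F_1-F_1)\,d(\widehat F_0-F_0)=o_p(n^{-1/2})$.
\item[(C4)] $e_p(e_h+e_\mu)+e_\lambda(e_q+e_h+e_\mu)=o_p(n^{-1/2})$.
\end{enumerate}
These are the conditions of \citet{Li2026}, except that we do not separately
assume bounded fitted hazards or consistency of $\widehat\psi_v$.

\begin{thm}\label{thm:an}
Under the assumptions of Theorem~\ref{thm:eif} and \textup{(C1)--(C4)},
\[
\sqrt n(\widehat\psi_{\mathrm{os}}-\psi)
=\frac1{\sqrt n}\sum_{i=1}^n\eif(O_i)+o_p(1)
\overset{d}{\longrightarrow}N(0,\sigma^2).
\]
In particular, $\widehat\psi_{\mathrm{os}}$ is regular and efficient.
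\end{thm}

The proof, in Section~S.3, is the usual cross-fitting argument
\citep{Chernozhukov2018} together with the bilinear cancellation pointed out by
\citet{Li2026}. It reuses the bias identity from the proof of
Theorem~\ref{thm:eif}.

\section{Discussion}

The proof gives each assumption a specific role. Condition (A2) makes the
likelihood a product of an event factor and a mechanism factor, and it yields
double robustness. Condition (A3) makes the influence function bounded. Together
they give part (i) of Theorem~\ref{thm:eif}, which compares any two distributions
in the model. For this reason we never need to ask whether the hazards or
regressions vary smoothly along a path. The richness of the event model enters
only in part (ii), through one explicit reweighting. That reweighting leaves the
mechanism fixed, which recovers the known fact that information about treatment
assignment or censoring does not lower the bound.

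The same division shows the limits of the argument. In a restricted event model,
such as a Markov model, $\eif$ is still a gradient but need not be efficient.
Without a uniform bound in (A3), $\eif$ may be unbounded, and the exchange
inequality no longer controls the remainder. Finally, as in \citet{Li2026}, the
rates (C3) and (C4) are assumptions that must be checked for the chosen nuisance
estimators.

\section*{Supplementary Material}

\subsection*{S.1\quad Three Lemmas}

Fix an arm $a$, and omit its index from the nuisance functions. Take a working
mechanism with components $\bar p$, $\bar\lambda$ and survival function $\bar G$,
and bounded functions $f(Y)$, $\bar\mu(X)$ and $\bar q(u,H_u)$. Put
$\bar\zeta=f(Y)-\bar\mu(X)$ and
\begin{equation}\label{eq:U}
\bar U=\bar\mu+\frac{I(A=a)}{\bar p}
\Big\{\frac{R\bar\zeta+(1-R)\bar q(C)}{\bar G(S)}
-\int_0^S\frac{\bar q\bar\lambda}{\bar G}\,du\Big\}.
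\end{equation}
Since $\bar\lambda/\bar G$ is the derivative of $1/\bar G$,
\begin{equation}\label{eq:one}
\frac1{\bar G(S)}-\int_0^S\frac{\bar\lambda}{\bar G}\,du=1 .
\end{equation}
In particular, $\bar U$ is bounded.

\begin{lem}[Bias]\label{lem:bias}
For every event law $Q$ and mechanism $g$,
\[
P_{Q,g}\bar U-F_af
=E_a\Big\{\Big(\frac p{\bar p}-1\Big)\bar\zeta
+\frac p{\bar p}\int_0^K\frac G{\bar G}(\lambda-\bar\lambda)(\bar q-\bar\zeta)\,du\Big\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:one}, the expression in braces in \eqref{eq:U} equals
\[
\bar\zeta+I(C<K)\frac{\bar q(C)-\bar\zeta}{\bar G(C)}
-\int_0^KI(C\ge u)\frac{\bar q-\bar\zeta}{\bar G}\,\bar\lambda\,du .
\]
Given $Z$ and $A=a$, the time $C$ has density $G\lambda$ and survival function $G$
on $[0,K)$. The conditional mean of the display is therefore
$\bar\zeta+\int_0^K(G/\bar G)(\lambda-\bar\lambda)(\bar q-\bar\zeta)\,du$. Multiply
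by $p/\bar p$, add $\bar\mu-f(Y)=-\bar\zeta$, and apply $E_a$. All terms are bounded
by (A3).
\end{proof}

From now on, $(Q,g)$ is the truth. For $f$ with values in $[0,1]$, let $U_a^f$ be
\eqref{eq:U} built from $g$ and from the true regressions \eqref{eq:nuis}, with $f$
in place of $h_a$. By \eqref{eq:one}, $|U_a^f|\le2/\epsilon^2$ everywhere. For every
event law $Q'$, with marginals $F_a'$, and every mechanism $g'$,
Lemma~\ref{lem:bias} gives the double robustness relations
\begin{equation}\label{eq:dr}
P_{Q',g}U_a^f=F_a'f,\qquad P_{Q,g'}U_a^f=F_af .
\end{equation}
In the first case the working mechanism is the one generating the data, so both
bias terms are identically zero. In the second case both have mean zero by
\eqref{eq:orth}, which holds for $f$ just as for $h_a$.

\begin{lem}[Exchange]\label{lem:exchange}
Let $P=P_{Q,g}$ and $P'=P_{Q',g'}$. For every bounded $k$,
\[
|(P+P'-P_{Q',g}-P_{Q,g'})k|\le2\,D^2(P,P')\sup|k| .
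\]
\end{lem}

\begin{proof}
The factors $p_aG_a(K)$ and $p_aG_a(u)\lambda_a(u)$ in \eqref{eq:law} are functions
of the records $(a,Z)$ and $(a,u,H_u)$, respectively. Together they define a
function $\gamma^2$ of $O$ that depends only on $g$. Deleting them from
\eqref{eq:law} leaves a finite measure $m_Q$ that depends only on $Q$. Let $\rho^2$
be its density relative to $m=m_Q+m_{Q'}$. Define $\gamma'$ and $\rho'$ in the same
way from $g'$ and $Q'$, taking all four roots nonnegative. Relative to $m$, the
signed measure in the lemma has density
\[
(\rho\gamma)^2+(\rho'\gamma')^2-(\rho'\gamma)^2-(\rho\gamma')^2
=(\rho\gamma-\rho'\gamma')^2-(\rho'\gamma-\rho\gamma')^2 .
\]
The left side integrates to $1+1-1-1=0$. The first square on the right integrates
to $D^2(P,P')$, and hence so does the second. The absolute value of the density
thus has integral at most $2D^2(P,P')$.
\end{proof}

\begin{lem}[Cancellation]\label{lem:score}
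Let $\mathcal Q$ be nonparametric, and let $k$ be bounded with $P_{Q,g'}k=0$ for
every mechanism $g'$, whether or not in $\mathcal G$. If $|t|\sup|k|<1$, then
$(1+tk)\,dP=dP_{Q_t,g}$ for some $Q_t\in\mathcal Q$.
\end{lem}

\begin{proof}
Let $E$ refer to the true distribution of $(A,Z,C)$. Let $k^*=k(A,Z)$ be the value
that $k$ would take without censoring. We first show that
\begin{equation}\label{eq:star}
Ek^*=0,\qquad E(k^*\mid X,A)=E(k^*\mid X),\qquad E(k^*\mid O)=k(O).
\end{equation}
Put $\beta_a=E_a\{k(a,Z)\mid X\}$. For mechanisms with no censoring, the hypothesis
reads $E(p_1'\beta_1+p_0'\beta_0)=0$. The choice $p'=p$ gives $Ek^*=0$. Comparing
$p_1'=1/2$ with $p_1'=1/2+\operatorname{sgn}(\beta_1-\beta_0)/4$ gives
$E|\beta_1-\beta_0|=0$, which is the second claim.

For the third, take any measurable set $B$ of censored records. Keep the censoring
time when $O\in B$, and cancel it otherwise. Write $I_B(u)=I\{(a,u,H_u)\in B\}$.
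Given $Z$ and $A=a$, the new censoring time has density $I_BG_a\lambda_a$ on
$[0,K)$, and its survival function is
\[
G_a'(u)=1-\int_0^uI_BG_a\lambda_a\,ds\ \ge\ G_a(u)\ \ge\ \epsilon,
\qquad 0\le u\le K.
\]
Its hazard $I_BG_a\lambda_a/G_a'$ is a function of $(u,H_u)$, so we again have a
mechanism. Under it, $k$ takes the value $k(O)$ when $O\in B$ and $k^*$ otherwise.
The hypothesis and $Ek^*=0$ therefore give $E[I(O\in B)\{k(O)-k^*\}]=0$. Since $B$
is arbitrary and $k(O)=k^*$ on complete records, \eqref{eq:star} follows.

Now reweight the distribution of $(A,Z,C)$ by $1+tk^*$, which is positive and has
mean one. The weight does not involve $C$, so the distribution of $C$ given $(A,Z)$
is unchanged. Its mean given $(X,A)$ does not involve $A$, so the distribution of
$A$ given $X$ is unchanged. The mechanism is thus still $g$, while $P_X$ and the
$Q_a(\cdot\mid X)$ are reweighted by factors bounded away from zero and infinity.
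The distribution of $O$ is reweighted by $E(1+tk^*\mid O)=1+tk$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem~\ref{thm:eif}}

Write $U_a=U_a^{h_a}$, so that $\eif=U_1+U_0-2\psi$. This function is bounded. By
\eqref{eq:dr}, $P_{Q,g'}\eif=0$ for every mechanism $g'$, including $g$.
Lemma~\ref{lem:score} then gives (ii).

For (i), put $D=D(P,P')$ and $\Delta_a=F_a'-F_a$. Apply Lemma~\ref{lem:exchange} to
$k=U_a^f$ and use \eqref{eq:dr} to obtain
\begin{equation}\label{eq:lin}
|(P'-P)U_a^f-\Delta_af|\le4\epsilon^{-2}D^2\qquad\text{whenever }0\le f\le1 .
\end{equation}
We have $D\le\sqrt2$, and $\int|dP'-dP|\le2D$ by the Cauchy--Schwarz inequality.
Hence \eqref{eq:lin} gives $|\Delta_af|\le10\epsilon^{-2}D$ for all such $f$, and so
$\int|d\Delta_a|\le20\epsilon^{-2}D$. By bilinearity,
\[
\psi(Q')-\psi(Q)=\Delta_1h_1+\Delta_0h_0+\iint h\,d\Delta_1\,d\Delta_0 .
\]
The last term is at most $400\epsilon^{-4}D^2$ in absolute value. Applying
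\eqref{eq:lin} to the first two terms proves (i).

Along a path with score $s$ we have $D^2(P,P_t)=O(t^2)$. Since $\eif$ is bounded,
\[
\frac{(P_t-P)\eif}{t}
=\int\eif\,\frac{\sqrt{dP_t}-\sqrt{dP}}{t}\,\big(\sqrt{dP_t}+\sqrt{dP}\big)
\longrightarrow P(\eif s).
\]
By (i), $\eif$ is therefore a gradient. It is also the score of the path in (ii),
because $\sqrt{1+t\eif}=1+t\eif/2+O(t^2)$ uniformly. It is thus the efficient
influence function, and the efficiency bound is $P\eif^2$.\qed

\subsection*{S.3\quad Proof of Theorem~\ref{thm:an}}

Fix a fold $v$, and condition on the partition and the other folds. Let
$\widehat U_a$ be \eqref{eq:U} built from the fitted functions with
$f=\widehat h_a$, so that
$\widehat\phi_{\mathrm{obs},v}=\widehat U_1+\widehat U_0-2\widehat\psi_v$. Since
$PU_a=\psi$ and $r_v=\widehat\psi_v+\psi-F_1\widehat h_1-F_0\widehat h_0$,
\begin{equation}\label{eq:dec}
\widehat\psi_v+\mathbb P_v\widehat\phi_{\mathrm{obs},v}-\psi-\mathbb P_v\eif
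=\sum_a(P\widehat U_a-F_a\widehat h_a)
+\sum_a(\mathbb P_v-P)(\widehat U_a-U_a)-r_v .
\end{equation}
We show that each term on the right is $o_p(n^{-1/2})$. For $r_v$ this is (C3).
Below, $c$ is a constant depending only on $\tau$ and the bounds in (A3) and (C1).

For the first sum, apply Lemma~\ref{lem:bias} and subtract the terms that vanish by
\eqref{eq:orth}:
\[
P\widehat U_a-F_a\widehat h_a
=E_a\Big[\Big(\frac p{\widehat p}-1\Big)(\widehat\zeta-\zeta)
+\frac p{\widehat p}\int_0^K\frac G{\widehat G}(\lambda-\widehat\lambda)
\{(\widehat q-q)-(\widehat\zeta-\zeta)\}\,du\Big].
\]
By the Cauchy--Schwarz inequality, its absolute value is at most
$c\{e_p(e_h+e_\mu)+e_\lambda(e_q+e_h+e_\mu)\}$, which is $o_p(n^{-1/2})$ by (C4).

For the second sum, put $\delta=\int_0^K|\widehat\lambda-\lambda|\,du$. Both
cumulative hazards are bounded on $[0,K]$, so $|1/\widehat G-1/G|\le c\delta$ there,
and consequently $\int_0^K|\widehat\lambda/\widehat G-\lambda/G|\,du\le c\delta$.
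Comparing the two versions of \eqref{eq:U} term by term gives
\begin{align*}
|\widehat U_a-U_a|\le{}&c\,(|\widehat p-p|+|\widehat\mu-\mu|)\\
&+c\,I(A=a)\Big\{|\widehat h_a-h_a|(Y)+\delta+(1-R)|\widehat q-q|(C)
+\int_0^K|\widehat q-q|\,du\Big\}.
\end{align*}
The conditional density $G\lambda$ of $C$ on $[0,K)$ is bounded. Taking
expectations thus yields $P|\widehat U_a-U_a|\le c(e_p+e_\mu+e_h+e_\lambda+e_q)$.
By \eqref{eq:one} and (C1), $\widehat U_a-U_a$ is uniformly bounded, so
$P(\widehat U_a-U_a)^2=o_p(1)$ by (C2). Conditionally,
$\sqrt{n_v}(\mathbb P_v-P)(\widehat U_a-U_a)$ has mean zero and variance at most
this quantity. It is therefore $o_p(1)$, by Chebyshev's inequality and bounded
convergence.

Multiplying \eqref{eq:dec} by $n_v/n$ and summing over the $V$ folds gives the
linear expansion. Normality follows from the central limit theorem. Regularity and
efficiency follow from Theorem~\ref{thm:eif} and the results recalled in
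Section~3.3.\qed

\end{document}
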